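\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gH}{\mathcal{H}}

\title{An Averaging Proof of the Lower Bound for\\ Approximating Sobolev Classes on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data lie on a manifold, the cost of approximating a smooth function should be governed by the dimension of that manifold. Tan, Mukherjee, Tang and Sch\"onlieb proved a lower bound of this kind: on a compact $d$-dimensional Riemannian manifold, no class of pseudo-dimension $n$ approximates the unit ball of $W^{1,p}$ in $L^q$ to better than order $n^{-1/d}$. Their proof compares metric entropies, using Haussler's packing theorem and the volume inequalities of Bishop--Gromov and Croke. In this work, we give a short proof that needs none of these results. We put random signs on $12n$ disjoint balls, sample one point from each ball, and exchange two averages. The constant is explicit and does not involve the curvature. The same argument handles higher smoothness. With the Bishop--Gromov inequality added, it gives a first-order bound for every $n\ge1$ that does not involve the injectivity radius.
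\end{abstract}

\section{Introduction}
High-dimensional data are often modelled as lying on a manifold of much smaller dimension. Under this model, one would like to know how complex a hypothesis class must be to approximate all functions of a given smoothness, with an answer that refers only to the manifold. \citet{tan} gave such an answer for Sobolev functions, with complexity measured by the pseudo-dimension. They showed that for large $n$, every class of pseudo-dimension at most $n$ has $L^q$ error at least $C(n+\log n)^{-1/d}$ on some element of the unit ball of $W^{1,p}$. Here $d$ is the intrinsic dimension, and $C$ is an explicit function of $d$, $p$, $q$, the volume, and a lower bound on the Ricci curvature.

For pointwise approximation, the reason for this rate is simple. A class of pseudo-dimension $n$ misses some sign pattern on any $n+1$ points, whereas a sum of bumps of width about $n^{-1/d}$ can follow any pattern on well-separated points. The difficulty is that an $L^q$ norm does not see finitely many points, and the missed pattern changes as the points move. We get around this by using a \emph{random} pattern, which is hard to match at every position of the points. The pointwise argument can then be integrated.

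\subsection{Related Works}
\textbf{Entropy comparison.} \citet{mr99} proved the rate $n^{-k/d}$ for $W^{k,p}$ on the cube. The method is to extract a large separated family from sums of signed bumps, truncate its approximants, and contradict the packing theorem of \citet{haussler}. \citet{tan} adapted this method to manifolds by placing the bumps on geodesic balls, and we use the same kind of test function. Comparison of entropies also underlies the general $L^q$ bound of \citet{achour} and the recent lower bounds of \citet{yangfan}.

\textbf{Sign patterns.} The pointwise argument above is standard in neural network approximation \citep{yarotsky}. The closest precedent for our proof is \citet[Thm.~5 of the arXiv version]{siegel}, who extends it to $L^q$ on the cube for \emph{translation-invariant} classes. He uses the Sauer--Shelah lemma to find one pattern that is far from the class on a grid, and integrates over shifts of the grid. Translation invariance ensures that the same pattern works for every shift. This hypothesis is not available for the arbitrary classes considered here.

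\textbf{Random labels.} On a finite set, it is well known that a class of small Vapnik--Chervonenkis (VC) dimension is far from most sign vectors. See \citet{kurkova}, and \citet{mr98} for related widths in finite dimensions. Our estimate of this distance is the exponential moment computation behind the finite class lemma of \citet{massart}. Averaging over a cube of targets is likewise a standard device in minimax lower bounds \citep{assouad}.

This work combines these elementary ideas into a self-contained proof of both theorems of \citet{tan}, stated below as Theorems~\ref{thm:main} and~\ref{thm:higher}. Theorem~\ref{thm:alln} strengthens the first of them to all $n\ge1$.

\section{Background}
\subsection{Pseudo-Dimension as Complexity}
A set $C\subset\{\pm1\}^m$ \emph{shatters} a set $I$ of coordinates if its projection to $\{\pm1\}^I$ is onto. We put $\sign(0)=+1$.

\begin{definition}
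The \emph{pseudo-dimension} $\dim_p(\gH)$ of a class $\gH$ of real functions is the supremum of those $\ell$ for which there are points $x_1,\dots,x_\ell$ and thresholds $s_1,\dots,s_\ell\in\R$ with
\[
\{(\sign(h(x_i)-s_i))_{i=1}^{\ell} : h\in\gH\}=\{\pm1\}^{\ell}.
\]
The \emph{nonlinear $n$-width} of a set $F\subset L^q$ is
\[
\rho_n(F,L^q)=\inf_{\dim_p(\gH)\le n}\ \sup_{f\in F}\ \inf_{h\in\gH}\|f-h\|_q ,
\]
where $\gH$ ranges over nonempty classes of everywhere-defined measurable functions in $L^q$.
\end{definition}

We need only a weak form of the lemma of \citet{sauer} and \citet{shelah}, and include the usual induction.

\begin{lemma}\label{lem:sauer}
Let $m,n\ge0$. If $C\subset\{\pm1\}^m$ shatters no set of $n+1$ coordinates, then $|C|\le4^n(5/4)^m$.
\end{lemma}
\begin{proof}
If $m=0$ or $n=0$, then $|C|\le1$. Otherwise let $C_\pm=\{c\in\{\pm1\}^{m-1}:(c,\pm1)\in C\}$. The union of these two sets shatters no $n+1$ coordinates. Their intersection shatters no $n$ coordinates, since $C$ would shatter these together with the last one. By induction on $m$,
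\[
|C|=|C_+\cup C_-|+|C_+\cap C_-|\le(4^n+4^{n-1})(5/4)^{m-1}=4^n(5/4)^m. \qedhere
\]
\end{proof}

\subsection{Riemannian Geometry}
Throughout, $(M,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$ and volume $V$. We write $d_g$ for its distance, $B_t(y)$ for its open balls, and $\omega_d$ for the volume of the unit ball of $\R^d$. The injectivity radius $\inj(M)$ is positive. Where $0<d_g(\cdot,y)<\inj(M)$, the function $d_g(\cdot,y)$ is smooth and its gradient has norm one. Beyond this, the main proof uses only that small balls have roughly Euclidean volume.

\begin{lemma}\label{lem:balls}
There is $0<r_0<\min\{1,\inj(M)\}$ such that
\[
\tfrac12\,\omega_dt^d\le\vol(B_t(y))\le2\,\omega_dt^d\qquad\text{for all }y\in M,\ 0<t\le r_0 .
\]
\end{lemma}
\begin{proof}
For $t<\inj(M)$ we have $\vol(B_t(y))=\int_{|v|<t}J(y,v)\,dv$, where $J(y,v)$ is the Jacobian of $\exp_y$ at $v\in T_yM$. The function $J$ is continuous on $TM$ and equals $1$ on the zero section, which is compact. Hence $\frac12\le J\le2$ for $|v|\le r_0$, if $r_0$ is small enough.
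\end{proof}

\subsection{Sobolev Functions on Manifolds}
Norms are taken with respect to the volume measure, $\nabla^j$ is the $j$th covariant derivative, and $1/\infty=0$. As in \citet{tan}, the space $W^{k,p}(M)$ is the completion of $C^\infty(M)$ in the norm $\sum_{j=0}^k\|\nabla^ju\|_p$, and the class to be approximated is
\[
W^{k,p}(1)=\{u\in W^{k,p}(M):\|\nabla^ju\|_p\le1\text{ for }0\le j\le k\}.
\]
In particular, this class contains every smooth $u$ with $|\nabla^ju|\le V^{-1/p}$ everywhere for $0\le j\le k$.

\section{Main Result}
We first state the lower bound and two extensions, then outline the argument and prove the lower bound in full. All three statements involve the length scale
\begin{equation}\label{eq:rn}
r_n=\frac14\left(\frac{V}{24\,\omega_d\,n}\right)^{1/d},\qquad n\ge1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le p,q\le\infty$. For all $n$ large enough that $4r_n\le r_0$,
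\[
\rho_n(W^{1,p}(1),L^q(M))\ \ge\ \frac{V^{1/q-1/p}}{96\cdot4^d}\,r_n .
\]
\end{theorem}

The right-hand side has the form $C(d,V,p,q)\,n^{-1/d}$ with $C$ explicit, and $n^{-1/d}\ge(n+\log n)^{-1/d}$. Theorem~\ref{thm:main} therefore implies the main theorem of \citet{tan}. Their second theorem concerns higher smoothness and has a constant that depends on the metric $g$. We obtain it with a constant that depends on $g$ only through $V$.

\begin{theorem}\label{thm:higher}
For each integer $k\ge1$ there is $c(d,k)>0$ such that, for all $1\le p,q\le\infty$ and all $n\ge n_0(M,g,k)$,
\[
\rho_n(W^{k,p}(1),L^q(M))\ \ge\ c(d,k)\,V^{1/q-1/p}\,r_n^k .
\]
\end{theorem}

In the proof of \citet{tan} for $k=1$, the size required of $n$ is determined by $d$, $V$, the Ricci bound and the injectivity radius. The next result shows that no restriction on $n$ is needed.

\begin{theorem}\label{thm:alln}
Suppose that $\Ric\ge(d-1)K$ with $K<0$. For all $1\le p,q\le\infty$ and every $n\ge1$,
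\[
\rho_n(W^{1,p}(1),L^q(M))\ \ge\ \frac{V^{1/q-1/p}}{384\cdot8^d}\,\min\{1,|K|^{-1/2},r_n\}\ \ge\ C(d,K,V,p,q)\,n^{-1/d}.
\]
\end{theorem}

Both extensions change only the construction of the test functions. They are proved in Appendices~\ref{app:higher} and~\ref{app:alln}, on which Theorem~\ref{thm:main} does not rely.

\subsection{Proof Sketch}
\begin{enumerate}
\item[\textbf{Step 1.}] We place $12n$ disjoint flat-topped bumps on $M$ and give each a sign.
\item[\textbf{Step 2.}] We fix one point on the top of each bump. For random signs, even the best element of the approximating class gets at least $n$ of them wrong on average.
\item[\textbf{Step 3.}] We average over the points, which turns the wrong signs into $L^1$ error.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Step 1. Signed bumps.} Put $m=12n$ and $r=r_n$. By Lemma~\ref{lem:balls} and \eqref{eq:rn}, a ball of radius $4r$ has volume at most $2\omega_d(4r)^d=V/m$, so fewer than $m$ such balls cannot cover $M$. We can thus choose, one after another, points $y_1,\dots,y_m$ at mutual distances at least $4r$. The balls $B_{2r}(y_i)$ are disjoint. By Lemma~\ref{lem:balls} again, each $A_i=B_r(y_i)$ has volume at least
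\begin{equation}\label{eq:w}
w=\tfrac12\,\omega_dr^d=\frac{V}{48\cdot4^d\,n}.
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $\beta=\frac r2V^{-1/p}$ and
\begin{equation}\label{eq:fa}
f_a=\beta\sum_{i=1}^m a_i\,\chi\big(d_g(\cdot,y_i)/r\big),\qquad a\in\{\pm1\}^m .
\end{equation}
The $i$th summand is constant near $y_i$ and vanishes outside $B_{2r}(y_i)$, so it is smooth because $2r<\inj(M)$. By disjointness, $|f_a|\le\beta\le V^{-1/p}$ and $|\nabla f_a|\le2\beta/r=V^{-1/p}$. Hence $f_a\in W^{1,p}(1)$, and $f_a=\beta a_i$ on $A_i$. Since
\[
\beta\,n\,w\,V^{1/q-1}=\frac{V^{1/q-1/p}}{96\cdot4^d}\,r_n,
\]
the theorem follows from the next claim, which Steps 2 and 3 prove.

\begin{claim}\label{claim}
Let $m=12n$ and $\beta,w>0$. Let $A_1,\dots,A_m\subset M$ be disjoint measurable sets, each of volume at least $w$. Suppose that for each $a\in\{\pm1\}^m$, the class $F\subset L^q$ contains a function $f_a$ with $a_if_a\ge\beta$ on $A_i$ for all $i$. Then $\rho_n(F,L^q)\ge\beta\,n\,w\,V^{1/q-1}$.
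\end{claim}

\noindent\textbf{Step 2. Averaging over the signs.} Let $\dim_p(\gH)\le n$, and fix any points $x_i\in A_i$. The set
\[
C=\{(\sign h(x_i))_{i=1}^m:h\in\gH\}
\]
shatters no $n+1$ coordinates. Write $\Delta(a,c)$ for the number of coordinates in which $a$ and $c$ differ, and $\Delta(a)=\min_{c\in C}\Delta(a,c)$. Let $a$ be uniform on $\{\pm1\}^m$. For fixed $c$, independence of the coordinates gives $\E_a4^{-\Delta(a,c)}=(\frac12+\frac18)^m=(5/8)^m$. Therefore
\[
4^{-\E_a\Delta(a)}\le\E_a4^{-\Delta(a)}\le\sum_{c\in C}\E_a4^{-\Delta(a,c)}\le4^n\Big(\frac{25}{32}\Big)^{12n}\le4^{-n}.
\]
The first inequality is Jensen's, the third is Lemma~\ref{lem:sauer}, and the last uses $(25/32)^3<1/2$. Thus $\E_a\Delta(a)\ge n$.

\medskip
\noindent\textbf{Step 3. Averaging over the points.} Choose any $h_a\in\gH$ for each $a$. If $\sign h_a(x_i)\ne a_i$, then $|f_a(x_i)-h_a(x_i)|\ge\beta$. So Step 2 gives
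\[
\beta n\le\E_a\sum_{i=1}^m|f_a(x_i)-h_a(x_i)|\qquad\text{for all }(x_1,\dots,x_m)\in A_1\times\dots\times A_m .
\]
Average each $x_i$ over $A_i$, noting that $\E_a$ is a finite sum. By disjointness and H\"older's inequality,
\[
\beta n\le\E_a\sum_{i=1}^m\frac1{\vol(A_i)}\int_{A_i}|f_a-h_a|\le\frac1w\,\E_a\|f_a-h_a\|_1\le\frac{V^{1-1/q}}{w}\,\E_a\|f_a-h_a\|_q .
\]
Taking the infimum over each $h_a$ separately, we conclude that
\[
\sup_{f\in F}\inf_{h\in\gH}\|f-h\|_q\ \ge\ \E_a\inf_{h\in\gH}\|f_a-h\|_q\ \ge\ \beta\,n\,w\,V^{1/q-1}.
\]
As $\gH$ was arbitrary, this proves Claim~\ref{claim} and Theorem~\ref{thm:main}. \qed

\subsection{Relationship with existing bounds}
The proof of \citet{tan} draws on five outside results: Haussler's packing theorem, the existence of large separated subsets of the discrete cube, the Bishop--Gromov inequality, the volume bound of \citet{croke}, and smooth approximation of Lipschitz functions. The proof above uses only Lemmas~\ref{lem:sauer} and~\ref{lem:balls} in their place. It never compares two approximants with each other, so it also has no separation estimate and no truncation of $\gH$.

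We have not optimized the constant. For example, the functions $f_a$ vanish outside a set of volume at most $2m\omega_d(2r)^d=2^{-d}V$. One may therefore multiply $\beta$, and with it the bound in Theorem~\ref{thm:main}, by $2^{d/p}$.

Compared with the argument of \citet{siegel}, the difference is that no hard sign pattern is selected before the integration. Step 2 holds for every choice of points with the same distribution of $a$, so neither a grid nor a symmetry of $\gH$ is needed. As in his argument, only the thresholds $s_i=0$ occur. All three theorems thus remain true if $\dim_p(\gH)\le n$ is weakened to the condition that $\{\sign h:h\in\gH\}$ has VC dimension at most $n$.

\section{Conclusion}
The lower bound for Sobolev classes on manifolds follows from two facts. A compact $d$-dimensional manifold has room for $12n$ bumps of width about $n^{-1/d}$, and a class of pseudo-dimension $n$ misses on average at least $n$ of $12n$ random signs. Claim~\ref{claim}, which connects the two, uses no geometry and is valid on any finite measure space. It can be applied to other domains and smoothness classes whenever suitable bumps are available.

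\appendix

\section{Proof of Theorem \ref{thm:higher}}\label{app:higher}
We keep $r=r_n$, the sets $A_i$ and the functions \eqref{eq:fa}, and change only the height $\beta$. Write the bump centred at $y$ as $\psi\circ u$, where
\[
\psi(s)=\chi(\sqrt s),\qquad u=\sigma_y/r^2,\qquad\sigma_y=d_g(\cdot,y)^2 .
\]
The function $\psi$ is smooth, since $\chi$ is constant near $0$. The function $(z,y)\mapsto\sigma_y(z)$ is smooth where $d_g(z,y)<\inj(M)$. Its covariant derivatives in $z$ are therefore bounded, with uniformly continuous norms, on the compact set $\{d_g(z,y)\le r_0\}$. For all small enough $r$, uniformly in $y$, we get
\begin{equation}\label{eq:du}
|\nabla^ju|\le4\sqrt d\;r^{-j}\quad\text{on }B_{2r}(y),\qquad1\le j\le k .
\end{equation}
For $j=1$, this follows from $|\nabla\sigma_y|=2d_g(\cdot,y)\le4r$. For $j=2$, it follows by uniform continuity, because at the point $y$ the tensor $\nabla^2\sigma_y$ equals $2g$ and has norm $2\sqrt d$. For $3\le j\le k$, it follows from $|\nabla^ju|=O(r^{-2})$.

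By the chain and product rules, $\nabla^j(\psi\circ u)$ for $j\ge1$ is a sum of at most $j!$ terms. Up to a permutation of indices, each has the form
\[
\psi^{(l)}(u)\,\nabla^{j_1}u\otimes\dots\otimes\nabla^{j_l}u,\qquad j_1+\dots+j_l=j,\quad j_1,\dots,j_l\ge1 .
\]
All terms vanish outside $B_{2r}(y)$, so \eqref{eq:du} gives
\[
|\nabla^j(\psi\circ u)|\le L\,r^{-j}\quad(0\le j\le k),\qquad L=k!\,(4\sqrt d)^k\max_{0\le l\le k}\|\psi^{(l)}\|_\infty .
\]
Take $\beta=r^kV^{-1/p}/L$. Since the bumps are disjoint and $r\le1$, we have $|\nabla^jf_a|\le V^{-1/p}$ for $0\le j\le k$, so $f_a\in W^{k,p}(1)$. Claim~\ref{claim} and \eqref{eq:w} now give the theorem with $c(d,k)=1/(48\cdot4^dL)$. \qed

\section{Proof of Theorem \ref{thm:alln}}\label{app:alln}
Without control of the injectivity radius, a ball may have very small volume and the distance function need not be smooth. We therefore merge balls into groups and smooth the bumps. This takes two standard results.
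\begin{enumerate}
\item \emph{Bishop--Gromov} \citep[Ch.~9]{petersen}. Let $\Ric\ge(d-1)K$ with $K<0$. Put $\kappa=\sqrt{|K|}$ and $v(t)=d\,\omega_d\int_0^t(\sinh(\kappa s)/\kappa)^{d-1}\,ds$. For each $y$, the ratio $\vol(B_t(y))/v(t)$ is at most $1$ and is non-increasing in $t>0$.
\item \emph{Smoothing} \citep{azagra}. If $u:M\to\R$ is $1$-Lipschitz and $\varepsilon>0$, there is a smooth $\tilde u$ with $|\tilde u-u|\le\varepsilon$ and $|\nabla\tilde u|\le2$ everywhere.
\end{enumerate}

\noindent\textbf{Step 1. The sets.} Put
\[
r=\tfrac14\min\{1,|K|^{-1/2},r_n\},\qquad w=\omega_d(r_n/2)^d=\frac{V}{24\cdot8^d\,n}.
\]
Since $s\le\sinh s\le2s$ on $[0,1]$, we have $\omega_dt^d\le v(t)\le\omega_d(2t)^d$ for $t\le4r$. Bishop--Gromov then gives, for every $y$,
\[
\vol(B_r(y))\le w,\qquad\vol(B_{4r}(y))\le8^d\vol(B_r(y)).
\]
Let $Y$ be a maximal set of points at mutual distances at least $4r$, which is finite by compactness. The balls $B_{4r}(y)$, $y\in Y$, cover $M$. Hence the disjoint balls $B_r(y)$ have total volume at least $V/8^d=24nw$.

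Go through these balls in any order and collect them into groups, closing a group as soon as its volume reaches $w$. Every group, including a possible unfinished one, has volume less than $2w$. There are thus more than $12n$ groups, of which at least $m=12n$ are closed. Let $Y_1,\dots,Y_m$ be the sets of centres of the first $m$ groups. The sets $A_i=\bigcup_{y\in Y_i}B_r(y)$ are disjoint, and each has volume at least $w$.

\medskip
\noindent\textbf{Step 2. The functions.} For $a\in\{\pm1\}^m$, let
\[
u_a=\sum_{i=1}^ma_i\sum_{y\in Y_i}\max\{2r-d_g(\cdot,y),\,0\}.
\]
Then $|u_a|\le2r$, and $a_iu_a\ge r$ on $A_i$. The function $u_a$ is also $1$-Lipschitz. Indeed, if $z\in B_{2r}(y)$ and $z'\in B_{2r}(y')$ for distinct $y,y'\in Y$, then
\[
|u_a(z)-u_a(z')|\le4r-d_g(z,y)-d_g(z',y')\le d_g(z,z').
\]
For any other pair $z,z'$, at most one summand contributes to the difference, and each summand is $1$-Lipschitz.

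Smooth $u_a$ with $\varepsilon=r/2$ and put $f_a=\frac12V^{-1/p}\tilde u_a$. Then $|f_a|$ and $|\nabla f_a|$ are at most $V^{-1/p}$, so $f_a\in W^{1,p}(1)$. Moreover, $a_if_a\ge\beta$ on $A_i$ with $\beta=\frac r4V^{-1/p}$. By Claim~\ref{claim},
\[
\rho_n(W^{1,p}(1),L^q(M))\ \ge\ \beta\,n\,w\,V^{1/q-1}=\frac{V^{1/q-1/p}}{96\cdot8^d}\,r ,
\]
which is the first inequality of the theorem. The second holds because $r_n=r_1n^{-1/d}$, so that $\min\{1,|K|^{-1/2},r_n\}\ge\min\{1,|K|^{-1/2},r_1\}\,n^{-1/d}$. \qed

\end{document}
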